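# Decomposing the Inexact Sharp Augmented Lagrangian Subproblem in Separable Nonconvex Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract**

Each iteration of the inexact modified subgradient (IMSG) algorithm needs a global $r$-minimizer of the sharp augmented Lagrangian. The norm term couples all the variables, even when the problem is separable. We consider separable problems with $m$ constraints, continuous data and $N$ arbitrary compact blocks. We give a randomized algorithm which finds an $r$-minimizer from $(2m+mD/r)^{O(m^2)}\log^4(2N)$ inexact global minimizations over each block, where $D$ bounds the variation of a single block. In a real-arithmetic model, the remaining work is $(2m+mD/r)^{O(m^2)}$ times a polynomial in $N$ whose degree does not depend on $m$. Our block problems penalize the distance to a box. We prove that sharp or quadratic penalties centred at a point are not enough: for fixed $m\ge3$, they can require $\Omega(N^{m/2})$ block minimizations in total, even with $D$ and $r$ fixed.

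**Key words:** Nonconvex optimization, Sharp augmented Lagrangian, Inexact minimization, Decomposition, Shapley–Folkman lemma, Oracle complexity.

**Mathematical Subject Classification:** 90C26; 49M27; 49M29; 90C60

## 1 Introduction

We study the problem

$$(P)\qquad \text{Minimize } f_0(x)=\sum_{i=1}^N f_{0i}(x_i)\ \text{ over } x\in X=\prod_{i=1}^N X_i\ \text{ subject to } f(x)=\sum_{i=1}^N f_i(x_i)=0 .$$

Each block $X_i$ is a nonempty compact set of any dimension, and $f_{0i}:X_i\to\mathbb R$ and $f_i:X_i\to\mathbb R^m$ are continuous. We have in mind many blocks and few constraints.

The ordinary Lagrangian of (P) can be minimized block by block, but it leaves a duality gap. The Shapley–Folkman lemma bounds the gap by the nonconvexity of about $m$ blocks [2], and smaller gaps are known under smoothness assumptions [7]. The sharp augmented Lagrangian has no gap [14], and its dual can be solved by the modified subgradient algorithm [9]. However, its subproblem no longer splits.

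Burachik, Kaya and Mammadov [4] introduced the IMSG algorithm, which accepts any point within $r$ of the subproblem's minimum value (see also [5]). Their aim was to save work. They observed savings in experiments, while warning that approximate global minimization may remain very hard. We ask whether inexactness can restore decomposition.

The direct approach is to discretize every block and use dynamic programming. Since the errors of the blocks add up, the mesh must be of order $r/N$, and the cost is $N^{\Theta(m)}$ for fixed $r$. We remove $m$ from the exponent of $N$. Let $D$ bound the variation of one block, as defined in Section 2.

- An $r$-minimizer can be found, with probability at least $1/2$, from $(2m+mD/r)^{O(m^2)}\log^4(2N)$ inexact global minimizations per block (Theorem 5.1). Each minimizes a linear function of the block's cost and constraint values, plus a multiple of their distance to a box.
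- Suppose the block problems instead carry a sharp or quadratic penalty centred at a point, as in block coordinate and alternating direction methods. For fixed $m\ge 3$, $D=2$ and $r=1/4$, every algorithm then needs $\Omega(N^{m/2})$ of them in the worst case (Theorem 6.1). With boxes, $O(N\log^4(2N))$ suffice.
- Whatever block problems are used, if each returns one point then about $(D/r)^m$ of them can be necessary (Theorem 6.2). In particular, exact minimization admits no bound in terms of $m$ and $N$.

The closest earlier result we know is due to Brinkop, Chen, Chen, Jansen and Zhang [3]. For explicit integer linear programs with $m$ rows, they allow a violation of $\varepsilon$ times the largest coefficient and obtain time $2^{(m/\varepsilon)^{O(m)}}$ times a polynomial. For blocks of $t$ integer variables bounded by $\kappa$, their factor is $2^{(m\kappa^t/\varepsilon)^{O(m\kappa^t)}}$. Our factor is singly exponential and does not depend on the dimension or the structure of the blocks. On the other hand, [3] loses nothing in the objective and counts bit operations, whereas we allow an additive objective error and use real arithmetic. Decomposition of mixed-integer linear programs through an $\ell_1$ augmented Lagrangian and nonconvex cuts is studied in [16].

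The proof rests on one structural fact. Outside a bounded set of blocks, the problem can be convexified, provided that we keep track of $O(m)$ additional sums which record the arithmetic obstructions to rounding. We do not know the exceptional blocks. A cancellation argument lets us generate columns without knowing them, and a volume argument lets us choose among the columns without knowing them. The constants are large, and the result is a complexity bound rather than a practical method.

Section 2 fixes the framework. Section 3 states the algorithm, and Section 4 proves it correct. Section 5 applies it to the IMSG subproblem and to (P). Section 6 gives the two lower bounds.

## 2 Duality Framework and Preliminaries

We write $\|\cdot\|$, $\|\cdot\|_1$ and $|\cdot|$ for the Euclidean, $\ell_1$ and maximum norms. Distances and diameters refer to $|\cdot|$, except that $\operatorname{dist}_2$ is Euclidean. For $(u,c)\in\mathbb R^m\times\mathbb R_+$ let

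$$L(x,(u,c)):=f_0(x)+c\|f(x)\|-\langle u,f(x)\rangle,\qquad H(u,c):=\min_{x\in X}L(x,(u,c)).$$

The IMSG subproblem is to find a point of

$$X_r(u,c):=\{x\in X: L(x,(u,c))\le H(u,c)+r\}.$$

Put $d:=m+1$ and

$$F_i:=\big(f_{0i}-\langle u,f_i\rangle,\ c f_i\big):X_i\to\mathbb R^d. \tag{1}$$

If $\sum_iF_i(x_i)=(\alpha,v)$, then $L(x,(u,c))=\alpha+\|v\|$. Let $D>0$ be a known bound on the diameters of the sets $F_i(X_i)$.

**Definition 2.1** A *block call* specifies an index $i$, a vector $\mu\in\mathbb R^d$, a number $\kappa\ge0$, a box $Q\subset\mathbb R^d$ and a tolerance $\tau>0$. It returns a $\tau$-minimizer $x_i$ over $X_i$ of

$$\kappa\operatorname{dist}_2(F_i(x_i),Q)-\langle\mu,F_i(x_i)\rangle, \tag{2}$$

together with $F_i(x_i)$.

The first term of (2) is the sharp penalty for the inequalities $F_i(x_i)\in Q$, each written as an equation $\max\{0,\cdot\}=0$ as in [4, Problem 2].

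All other computation is called *master work*. It consists of real arithmetic operations, draws of uniform random numbers, and exact solutions of explicit linear or second-order cone programs. Each such program is charged a fixed polynomial in its size. All constants in $O(\cdot)$ are absolute unless $m$ is said to be fixed.

**Remark 2.1** Let $w_i$ be the first component of $F_i$, and let $D'$ bound the Euclidean diameters of the sets $f_i(X_i)$. A point with $w_i(x_i)>\min w_i+cD'$ is never optimal. So we may replace $X_i$ by $\{(x_i,\alpha): w_i(x_i)\le\alpha\le\min w_i+cD'\}$, with cost $\alpha$. For these blocks and $c>0$, one can take $D=cD'$.

We use the following classical facts. See [15] for (a)–(c), [10] for (d), and [6] for (e) and (f).

**Theorem 2.1**

*(a) (Shapley–Folkman) A point of $\sum_i\operatorname{conv}A_i\subset\mathbb R^n$ can be written as $\sum_i\omega_i$ with $\omega_i\in\operatorname{conv}A_i$, and with $\omega_i\in A_i$ for all but $n$ indices.*

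*(b) (Cancellation) If $A_1,A_2,A_3$ are nonempty, compact and convex, and $A_1+A_3\subset A_2+A_3$, then $A_1\subset A_2$.*

*(c) A convex body $A\subset\mathbb R^n$ with centroid $g$ satisfies $A-A\subset(n+1)(A-g)$.*

*(d) (Steinitz) Vectors in $\mathbb R^n$ with sum zero and norms at most $R$, in any norm, can be ordered so that all partial sums have norm at most $nR$.*

*(e) (Dirichlet) For $w\in\mathbb R^n$ and an integer $M\ge1$, some integer $1\le q\le M^n$ satisfies $\operatorname{dist}(qw,\mathbb Z^n)\le1/M$.*

*(f) A lattice of rank $n$ which contains $n$ linearly independent vectors of norm at most $R$ has a basis of vectors of norm at most $nR$.*

The next lemma is column generation by the ellipsoid method, in the manner of [11].

**Lemma 2.1** *Let $W\subset[-R,R]^n$ be compact and convex, with $R\ge1$, and let $0<\tau\le1$. Suppose an oracle returns, for $\|\mu\|\le1$, a point of $W$ which maximizes $\langle\mu,\cdot\rangle$ within $\tau/4$. Let $\Gamma$ be an explicit closed convex set which meets $W$, and let $\|\pi\|_1\le1$. With $O(n^2\log^2(2nR/\tau))$ oracle calls, one can find a convex combination $w$ of the answers such that*

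$$\operatorname{dist}(w,\Gamma)\le\tau,\qquad \langle\pi,w\rangle\ge\max_{W\cap\Gamma}\langle\pi,\cdot\rangle-2\tau .$$

Proof. Put $\Gamma_\theta:=\{z\in\Gamma:|z|\le R,\ \langle\pi,z\rangle\ge\theta\}$. We describe a test of $\theta$, which fails at once if $\Gamma_\theta$ is empty.

Run the ellipsoid method from the unit ball, cutting off any centre which lies outside that ball. At a centre $\mu$ in the ball, obtain an answer $w$, and let $z$ minimize $\langle\mu,\cdot\rangle$ over $\Gamma_\theta$. Stop if $z=w$. Otherwise keep the half-space $\{\mu':\langle\mu'-\mu,z-w\rangle\ge0\}$. Stop also when the volume is below that of a ball of radius $\varrho:=\tau/(8nR)$, which takes $O(n^2\log(1/\varrho))$ steps. The test succeeds if the convex hull of the answers is within $\tau$ of $\Gamma_\theta$.

Suppose $W$ meets $\Gamma_\theta$. Then $\langle\mu,z-w\rangle\le\tau/4$ at every call. If the test failed, some $\mu^*$ with $\|\mu^*\|_1=1$ would satisfy $\langle\mu^*,z-w\rangle>\tau$ at every call. Every $\mu'$ with $\|\mu'-\mu^*/2\|\le\varrho$ would then satisfy $\langle\mu',z-w\rangle>\tau/4$ and would never be cut off. This contradicts the final volume, so the test succeeds.

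Bisection on $[-R,R+1]$ now gives a successful value $\theta\ge\max_{W\cap\Gamma}\langle\pi,\cdot\rangle-\tau$. The point found by its test has the stated properties. □

## 3 The Decomposition Algorithm

We solve the following geometric problem. Let $V_1,\dots,V_N\subset\mathbb R^d$ be nonempty compact sets of diameter at most 1, accessed by block calls. In the application, $V_i=F_i(X_i)/D$. A *selection* is a choice of one point from each $V_i$. Let $C$ be a nonempty closed convex set with a linear or second-order cone description of size polynomial in $d$, and let $0<\varepsilon\le1$. Given that some selection has its sum in $C$, we seek one whose sum is within $\varepsilon$ of $C$.

We use the parameters

$$M:=\lceil100d/\varepsilon\rceil,\quad \delta:=1/M,\quad \Delta:=M^7,\quad E:=M^{28d},\quad k:=9d,\quad K:=10d+1,$$

and the cube $U:=[-1,1]^K$. The first step of the algorithm translates the sets so that

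$$0\in V_i\subset[-1,1]^d\ \text{ for all } i,\qquad \operatorname{dist}(0,C)\le d+1. \tag{3}$$

The definitions below assume (3).

A *type* is a vector $t\in\mathbb Z^d$ with $|t|\le\Delta$. Its box is $Q_t:=\{a:|a-t/\Delta|\le1/\Delta\}$. The type $t(a)$ of a point $a\in[-1,1]^d$ is $\Delta a$ rounded to a nearest integer vector. Thus $a\in Q_{t(a)}$.

**Definition 3.1** A *chart* is a pair of integer matrices $(B,\Xi)$. The matrix $B$ is $d\times k$ and its columns are types. The matrix $\Xi$ is $k\times k$ and its entries are at most $M^5$ in absolute value.

A *representation* of a type $t$ is an equation $qt=Bb$ with $q\in\{1,\dots,M\}$, $b\in\mathbb Z^k$ and $|b|\le M$. For each type which has a representation, fix one depending only on $B$ and $t$, and put $\sigma(t):=b/q$. For $t=0$ take $b=0$. Then

$$t=B\sigma(t),\qquad|\sigma(t)|\le M .$$

The type $t$ is *admissible* if it has a representation and $\Xi\sigma(t)\in\mathbb Z^k$.

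There are $M^{O(d^2)}$ charts. For a given chart, we lift $V_i$ to the compact set

$$\Omega_i:=\big\{(a,\sigma(t),\nu):\ a\in V_i,\ t\text{ admissible},\ \nu\in\{\operatorname{dist}_2(a,Q_t),\,M\}\big\}\subset\mathbb R^K .$$

We write points of $\mathbb R^K$ as $z=(z^a,z^\sigma,z^\nu)$. We have $0\in\Omega_i\subset MU$, and

$$\omega^\nu\ge0,\qquad|\omega^a-B\omega^\sigma/\Delta|\le1/\Delta+\omega^\nu\qquad\text{for all }\omega\in\operatorname{conv}\Omega_i . \tag{4}$$

For a set $I$ of blocks put $W_I:=\sum_{i\in I}\operatorname{conv}\Omega_i$, and write $W$ when $I$ contains all blocks. Define

$$\varphi(z):=\max\{\operatorname{dist}(z^a,C),|z^\nu|\},$$

$$Z:=W\cap\{\varphi\le2E\},\qquad Z_I:=\big(W_I\cap\{\varphi\le E\}\big)+\delta U .$$

The function $\varphi$ is convex and 1-Lipschitz, and $\varphi(0)\le d+1$.

Block calls provide the oracle of Lemma 2.1 for $W$. To maximize $\langle\mu,\cdot\rangle$ over $\Omega_i$, make one call for each admissible $t$, with vector $\mu^a$, penalty $\kappa=\max\{0,-\mu^\nu\}$, box $Q_t$ and tolerance $\tau/(4N)$. Take $\nu=M$ when $\mu^\nu>0$, and keep the best of the resulting points.

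To *probe* a direction $\pi$ with tolerance $\tau$ means to apply Lemma 2.1 to $W$ and $\Gamma=\{\varphi\le2E\}$. A probe returns a point $w\in W$ with $\varphi(w)\le2E+1$. By convexity $w/2\in Z$, so $w\in2Z$.

The *frame* of a chart is computed as follows. For $j=1,\dots,K$, choose $\pi_j$ orthogonal to $z_1,\dots,z_{j-1}$ with $\|\pi_j\|_1=1$, and probe $\pm\pi_j$ with tolerance $1/2$. Among the two resulting points and the vector $\operatorname{sign}\pi_j$, let $z_j$ maximize $|\langle\pi_j,\cdot\rangle|$. The frame is the parallelepiped $\Pi:=TU$, where $T:=5^K[z_1\ \cdots\ z_K]$.

**The Decomposition Algorithm:**

**Step 0 (Initialization)** Obtain one point of each $V_i$, and translate these points to the origin, moving $C$ accordingly. Apply Lemma 2.1 to $\sum_i\operatorname{conv}V_i$ with $\Gamma=C$, $\pi=0$ and $\tau=1$. If no point is found, STOP with failure. Otherwise Theorem 2.1(a), applied to the answers, gives a selection whose sum is within $d+1$ of $C$. Translate this selection to the origin, so that (3) holds.

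**Step 1 (Generation of Columns)**

(a) For each block and each point $v$ of the grid of mesh $1/(3dE)$ in $[-1,1]^d$, make a call with $\mu=0$, $\kappa=1$, $Q=\{v\}$ and tolerance $1/(3E)$.

(b) For each chart, compute the frame. With $\eta:=E^{-4}$, probe with tolerance $\eta$ every $\pi$ such that $T^{\top}\pi\in\eta\mathbb Z^K$ and $\|T^{\top}\pi\|_1\le1$.

(c) Let $V_i'$ be the finite set of all points of $V_i$ returned so far. It contains 0. Put $C':=C+35d\delta[-1,1]^d$.

**Step 2 (Choice of Columns)** Work with the sets $V_i'$ and $C'$ in place of $V_i$ and $C$. No further block calls are needed. For each chart, compute the frame $\Pi$ and repeat the following $E^{4K}$ times.

(a) Draw $z$ uniformly from $\Pi$. Find the lexicographically smallest solution $(p,\zeta)$ of

$$\sum_i\sum_{\omega\in\Omega_i}p_{i\omega}\,\omega+\zeta=z,\qquad \sum_{\omega\in\Omega_i}p_{i\omega}=1\ \ \forall i,\qquad p\ge0,\qquad|\zeta|\le\delta. \tag{5}$$

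If there is no solution, go to the next repetition.

(b) Put $\hat a_i:=\omega^a$ if $p_{i\omega}=1$ for some $\omega$, and $\hat a_i:=0$ otherwise.

(c) Search the selections which differ from $\hat a$ in at most $E$ blocks by dynamic programming. Round each change $a_i-\hat a_i$ to $(\delta/E)\mathbb Z^d$. Process the blocks in order, keeping one partial selection for each number of changes and each sum of rounded changes.

**Step 3 (Output)** Among the complete selections kept, return one whose sum is nearest to $C$. If there is none, report failure.

**Proposition 3.1** *The algorithm makes $M^{O(d^2)}\log^2(2N)$ calls to each block. All calls have $\|\mu\|\le1$, $\kappa\le1$ and tolerance at least $M^{-O(d)}/N$. The master work is $M^{O(d^2)}N^{O(1)}$.*

Proof. The numbers of charts, types, grid points, directions, repetitions and dynamic programming states per block are all $M^{O(d^2)}$. Each use of Lemma 2.1 has $n\le K$, $R\le NM$ and $\tau\ge\eta$. The lexicographic minimum in (5) takes one linear program per variable. □

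## 4 Existence and Correctness

We first show that every set of types has a chart which describes its integer combinations. The proof combines the pigeonhole argument of Siegel's lemma with a quantitative form of Kronecker's theorem (compare [12]).

**Lemma 4.1** *For every set $\mathcal H$ of types there are a chart in which all types of $\mathcal H$ are admissible, and a set $\mathcal G\subset\mathcal H$ of at most $M^3$ types, with the following property. If $\lambda\in\mathbb R^k$, $\Xi\lambda\in\mathbb Z^k$ and $|\lambda|\le M^2$, then there are integers $(n_t)_{t\in\mathcal G}$ with*

$$\sum_{t\in\mathcal G}|n_t|\le M^6,\qquad\Big|\sum_{t\in\mathcal G}n_t\,t-B\lambda\Big|\le k\Delta\delta .$$

Proof. *Choice of $B$.* Take a maximal subset of $\mathcal H$ which has no nontrivial integer relation with coefficients in $[-M,M]$. If it had $k$ elements or more, then $k$ of them would have $(M+1)^k$ distinct combinations with coefficients in $\{0,\dots,M\}$. But these combinations take at most $(2kM\Delta+1)^d\le M^{9d}$ values. So the subset has fewer than $k$ elements. Let them be the columns of $B$, padded with zero columns. By maximality, every $t\in\mathcal H$ has a representation.

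*Choice of $\Xi$.* Let $\Lambda$ be the lattice generated by $\mathbb Z^k$ and $\sigma(\mathcal H)$, and let $\Lambda^*\subset\mathbb Z^k$ be its dual lattice. Consider the sublattice generated by the vectors $\xi\in\Lambda^*$ with $|\xi|\le M^4$. By Theorem 2.1(f) it has a basis with entries at most $kM^4\le M^5$. Let this basis, padded with zero rows, form the rows of $\Xi$. Then all types of $\mathcal H$ are admissible.

*Approximation of $\lambda$.* We claim that $\Xi\lambda\in\mathbb Z^k$ implies $\operatorname{dist}(\lambda,\Lambda)\le\delta$. Consider

$$\Phi(z):=\prod_{j=1}^k\cos^{2M^4}(\pi z_j).$$

Its Fourier coefficients are nonnegative and vanish for $|\xi|>M^4$, and $\widehat\Phi(0)\ge(2M^4+1)^{-k}$. Averaging over the finite group $\Lambda/\mathbb Z^k$ removes all frequencies outside $\Lambda^*$. Each remaining frequency $\xi$ has $\langle\xi,\lambda\rangle\in\mathbb Z$. Therefore

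$$\operatorname*{mean}_{\lambda_0\in\Lambda/\mathbb Z^k}\Phi(\lambda-\lambda_0)=\sum_{\xi\in\Lambda^*}\widehat\Phi(\xi)\ge(2M^4+1)^{-k}>e^{-M^2}.$$

If $\operatorname{dist}(\lambda,\Lambda)>\delta$, every term of the mean is at most $\cos^{2M^4}(\pi/M)\le e^{-M^2}$. This contradiction proves the claim.

*Choice of $\mathcal G$.* For each $q\le M$, consider the types in $\mathcal H$ whose fixed representation uses $q$. Their vectors $\sigma(t)$ generate a subgroup of $(q^{-1}\mathbb Z/\mathbb Z)^k$. Each useful generator at least doubles the order, so $k\log_2M$ of them suffice. Taking the union over $q$ gives a set $\mathcal G_0$ of at most $Mk\log_2M\le M^3/100$ types whose vectors generate $\Lambda/\mathbb Z^k$. Let $\mathcal G$ consist of $\mathcal G_0$ and the nonzero columns of $B$.

Choose $\lambda_0\in\Lambda$ with $|\lambda-\lambda_0|\le\delta$. Write $\lambda_0=\sum_{t\in\mathcal G_0}n'_t\sigma(t)+n''$ with integers $0\le n'_t<M$ and $n''\in\mathbb Z^k$. Then $\sum n'_t\le M^4/100$ and $|n''|\le M^2+1+M^5/100\le M^5$. Hence $B\lambda_0=\sum n_t't+Bn''$ is an integer combination of $\mathcal G$ whose coefficients have $\ell_1$ norm at most $M^6$. Finally, $|B(\lambda-\lambda_0)|\le k\Delta\delta$. □

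The next proposition is the structural fact mentioned in the introduction. The use of the Steinitz lemma followed by the pigeonhole principle is taken from Eisenbrand and Weismantel [8]. Reserving a few blocks to correct a later rounding error is the absorption idea from combinatorics.

**Proposition 4.1** *Assume (3), and that some selection has its sum in $C$. Then there are a chart, a set $S$ of at most $E/M^2$ blocks with complement $I$, and a point $z^*\in Z_I$, such that the set*

$$G:=\{y\in z^*+\gamma_0(Z_I-z^*):\operatorname{dist}(y-z^*,\mathbb Z^K)\le\delta\},\qquad\gamma_0:=\frac1{3EM},$$

*has the following property. Suppose that $y\in G$ and*

$$y=\sum_{i\in I}\omega_i+\zeta,\qquad\omega_i\in\operatorname{conv}\Omega_i,\qquad|\zeta|\le\delta, \tag{6}$$

*where $\omega_i\in\Omega_i$ outside a set $J\subset I$ of at most $K$ blocks. Choose $\omega_i^a$ for $i\in I\setminus J$, and $0$ for $i\in J$. Then this choice can be completed on $S$ to a selection whose sum is within $34d\delta$ of $C$.*

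Proof. Let $(a_i^*)$ be a selection with sum $s^*\in C$. Call a type *heavy* if it equals $t(a_i^*)$ for at least $M^{11d+6}$ blocks. Apply Lemma 4.1 to the set of heavy types.

*Reserving two bundles.* Form $M^{11d}$ disjoint sets of blocks, called *bundles*, each containing $M^6$ blocks of every type in $\mathcal G$. A bundle has at most $M^9$ blocks. Take $s\in C$ with $|s|\le d+1$, and a positive integer $l\ge|s-s^*|$. Consider the following vectors:

- for each bundle, the sum of its $a_i^*$;
- each $a_i^*$ which belongs to no bundle;
- $l$ copies of $(s-s^*)/l$;
- the vector $-s$.

Their sum is zero and their norms are at most $M^9$. Order them by Theorem 2.1(d), and then delete $-s$. The partial sums have norm at most $(d+1)M^9$, so they lie in at most $(2(d+1)M^{10})^d<M^{11d}$ cubes of side $\delta$. Hence there are two bundles, $\beta_1$ before $\beta_2$, at which the partial sums differ by at most $\delta$.

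Consider the segment of the ordering which starts after $\beta_1$ and ends with $\beta_2$. Put $a_i':=0$ for its blocks, and $a'_i:=a_i^*$ for all other blocks. If the segment contains $j$ copies of $(s-s^*)/l$, then $\sum a_i'$ is within $\delta$ of $s^*+(j/l)(s-s^*)$. By convexity of $C$,

$$\operatorname{dist}\Big(\sum_ia_i',\,C\Big)\le\delta. \tag{7}$$

Let $S$ consist of $\beta_1$, $\beta_2$ and all blocks for which $t(a_i^*)$ is not heavy. Then

$$\#S\le(2\Delta+1)^dM^{11d+6}+2M^9\le M^{26d}\le E/M^2.$$

Put $e:=\sum_{i\in S}a_i'$. Let $(n_t)_{t\in\mathcal G}$ be integers with $\sum|n_t|\le M^6$. When $n_t>0$, restore $a_i^*$ in $n_t$ blocks of type $t$ in $\beta_2$. When $n_t<0$, choose 0 in $|n_t|$ blocks of type $t$ in $\beta_1$. This changes the sum over $S$ to $e+e'$, where

$$\Big|e'-\sum_tn_t\,t/\Delta\Big|\le M^6/\Delta=\delta. \tag{8}$$

For $i\in I$ the type $t(a'_i)$ is heavy or zero, so it is admissible. Define

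$$z^*:=\sum_{i\in I}\big(a_i',\sigma(t(a_i')),0\big)\in W_I.$$

By (7), $\varphi(z^*)\le\#S+\delta\le E$, so $z^*\in Z_I$.

*Rounding.* Let $y=z^*+\gamma_0(z-z^*)\in G$ with $z\in Z_I$, so that $\varphi(z)\le E+1$. Convexity and (7) give

$$\operatorname{dist}(y^a+e,C)\le\delta+\gamma_0(E+1+\#S)\le2\delta,\qquad|y^\nu|\le\delta. \tag{9}$$

Given (6), put $\rho:=\sum_{i\in J}\omega_i$. All $\omega_i^\nu$ are nonnegative, so $\rho^\nu\le2\delta$. By (4),

$$|\rho^a-B\rho^\sigma/\Delta|\le K/\Delta+2\delta\le3\delta. \tag{10}$$

Choose $n\in\mathbb Z^k$ within $\delta$ of $(y-z^*)^\sigma$, and put

$$\lambda:=(z^*)^\sigma+n-\sum_{i\in I\setminus J}\omega_i^\sigma .$$

Admissibility gives $\Xi\lambda\in\mathbb Z^k$. By (6), $|\lambda-\rho^\sigma|\le2\delta$, and so $|\lambda|\le KM+1\le M^2$. Take the integers $n_t$ which Lemma 4.1 provides for $\lambda$, and make the corresponding changes on $S$. By (8) and (10),

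$$|e'-\rho^a|\le\delta+k\delta+2k\delta+3\delta.$$

The resulting selection has sum $(y^a+e)-\zeta^a+(e'-\rho^a)$. By (9), its distance from $C$ is at most $(3k+7)\delta\le34d\delta$. □

The algorithm does not know $S$. The next lemma shows that the frame approximates $Z_I$ for every possible $S$.

**Lemma 4.2** *Assume (3) and fix a chart. Let $S$ be any set of at most $E/M^2$ blocks, let $I$ be its complement, and let $g$ be the centroid of $Z_I$. Then*

$$\big(W_I\cap\{\varphi\le E\}\big)+W_S\subset Z,\qquad Z+U\subset\Pi\subset E^2(Z_I-g).$$

Proof. The first inclusion holds because $W_S\subset E\delta U$ and $\varphi$ is 1-Lipschitz.

Put $b_j:=|\langle\pi_j,z_j\rangle|$. By construction $b_j\ge1$ and $b_j\ge\max_Z|\langle\pi_j,\cdot\rangle|-1$. Thus the $z_j$ form a basis, and $|\langle\pi_j,\cdot\rangle|\le2b_j$ on $Z$. Since $z_l\in2Z\cup U$, we have $|\langle\pi_j,z_l\rangle|\le4b_j$. Let $z=\sum_l\lambda_lz_l\in Z+U$. Applying $\pi_j$ gives $|\lambda_j|\le3+4\sum_{l>j}|\lambda_l|$. Backward induction yields $|\lambda_j|\le5^K$, so $z\in\Pi$.

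For the last inclusion, write $z\in Z$ as $z'+z''$ with $z'\in W_I$ and $z''\in W_S$. Then $\varphi(z')\le3E$, so $\varphi(z'/4)\le E$ and $z'\in4Z_I$. Also $z''\in E\delta U\subset EZ_I$. Hence $Z\subset(E+4)Z_I$. Since $U\subset MZ_I$, every $z_j$ lies in $3EZ_I$. Using $0\in Z_I$ and Theorem 2.1(c), we get

$$\Pi\subset3EK5^K(Z_I-Z_I)\subset3EK(K+1)5^K(Z_I-g)\subset E^2(Z_I-g).\qquad\square$$

In particular $U\subset\Pi$. Hence $\|\pi\|_1\le\|T^\top\pi\|_1$, and the directions in Step 1(b) meet the requirement of Lemma 2.1. Probing a grid of directions after an affine normalization is the kernel construction of [1].

**Theorem 4.1** *(Sufficiency of the Columns) If $\sum_iV_i$ meets $C$, then $\sum_iV_i'$ meets $C'$.*

Proof. Step 0 succeeds by Lemma 2.1. Take the chart, $S$, $I$ and $z^*$ of Proposition 4.1. Let $W'$, $W_I'$ and $W_S'$ be defined from the sets $V_i'$ in this chart. All points returned by probes in this chart lie in $W'\cap2\Pi$.

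Let $\|T^\top\pi\|_1=1$. Rounding $T^\top\pi$ towards zero gives a probed direction $\pi'$ with $|\langle\pi-\pi',\cdot\rangle|\le K\eta$ on $\Pi$. The point $w$ returned for $\pi'$ satisfies

$$\langle\pi,w\rangle\ge\max_Z\langle\pi',\cdot\rangle-2\eta-2K\eta\ge\max_Z\langle\pi,\cdot\rangle-4K\eta .$$

Therefore $Z\subset W'+4K\eta\Pi$. Since $W'_S\subset W_S$, Lemma 4.2 gives

$$\big(W_I\cap\{\varphi\le E\}\big)+W_S\subset W_I'+4K\eta\Pi+W_S .$$

Cancel $W_S$ by Theorem 2.1(b), add $\delta U$, and use Lemma 4.2 again. For every $\gamma\in[4K/E^2,1]$ we obtain

$$\big((1-\gamma)Z_I+\gamma g\big)+\gamma(Z_I-g)=Z_I\subset W_I'+\delta U+\gamma(Z_I-g).$$

A second cancellation gives

$$(1-\gamma)Z_I+\gamma g\subset W_I'+\delta U. \tag{11}$$

Apply Theorem 2.1(e) to $\gamma_0M^{-K}(g-z^*)$. It gives $\gamma\in[\gamma_0M^{-K},\gamma_0]$ such that $y:=z^*+\gamma(g-z^*)\in G$. Since $\gamma_0M^{-K}\ge4K/E^2$, inclusion (11) shows that $y\in W_I'+\delta U$. By Theorem 2.1(a), $y$ has a representation (6) whose rounding uses only points of the sets $V_i'$.

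Proposition 4.1 completes this rounding on $S$, with error at most $34d\delta$. By Step 1(a), every point of $V_i$ is within $1/E$ of $V_i'$. Replacing the points chosen on $S$ by points of $V_i'$ adds at most $\#S/E\le\delta$ to the error. □

**Theorem 4.2** *(Correctness) If $\sum_iV_i$ meets $C$, then with probability at least $1/2$ the algorithm returns a selection whose sum is within $\varepsilon$ of $C$.*

Proof. By Theorem 4.1, Proposition 4.1 applies to the finite sets $V'_i$ and the target $C'$. All notation in this proof refers to that instance, and to the chart, $S$, $I$ and $G$ which the proposition provides.

*The set $G$ is large.* Put $Y:=\gamma_0(Z_I-z^*)$, a convex body containing 0. For each $w\in M^{-K}Y$, Theorem 2.1(e) gives $q\le M^K$ with $z^*+qw\in G$. One value of $q$ serves at least a fraction $M^{-K}$ of these $w$ by volume, and multiplication by $q$ does not decrease volume. With Lemma 4.2, this gives

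$$\operatorname{vol}G\ge M^{-K-K^2}\gamma_0^K\operatorname{vol}Z_I\ge\big(3E^3M^{K+2}\big)^{-K}\operatorname{vol}\Pi\ge E^{-4K}\operatorname{vol}\Pi. \tag{12}$$

*The unknown blocks cost no volume.* When (5) is solvable, let $(p,\zeta)$ be the solution chosen in Step 2(a), and put

$$\omega_i(z):=\sum_{\omega\in\Omega_i}p_{i\omega}\omega,\qquad y(z):=\sum_{i\in I}\omega_i(z)+\zeta .$$

We claim that

$$\operatorname{vol}\{z\in\Pi:y(z)\in G\}\ge\operatorname{vol}G. \tag{13}$$

This is a polyhedral form of the fact that adding a convex function increases the Monge–Ampère measure. We prove it directly.

For every $z$, the edges of the polytope (5) are parallel to circuits of one fixed matrix, so there are finitely many edge directions. Choose a linear function $\chi$ of $(p,\zeta)$ whose sign on each such direction is that of its first nonzero entry. For every $z$, the lexicographic minimum is then the unique minimizer of $\chi$. Write $\chi=\chi_I(p_I,\zeta)+\chi_S(p_S)$.

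Let $h(y)$ be the minimum of $\chi_I$ subject to the version of (5) which has only the blocks in $I$ and right-hand side $y$. The function $h$ is convex and polyhedral on $W_I+\delta U\supset G$. Hence $G$ splits into finitely many Borel sets $G_j$, on each of which $h$ has a common subgradient $\mu_j$.

For $y\in G_j$, an optimal $(p_I,\zeta)$ minimizes $\chi_I-\langle\mu_j,\sum_{i\in I}\omega_i+\zeta\rangle$ with the coupling equation dropped. Fix weights $p_S$ which minimize $\chi_S-\langle\mu_j,\sum_{i\in S}\omega_i\rangle$, and let $w_j\in W_S$ be the corresponding sum. These weights do not depend on $y\in G_j$. Together, $(p_I,p_S,\zeta)$ minimizes the Lagrangian of (5) with multiplier $\mu_j$, and it is feasible for $z=y+w_j$. So it minimizes $\chi$ for this $z$. By uniqueness,

$$y(y+w_j)=y\qquad\text{for all } y\in G_j .$$

The translates $G_j+w_j$ are therefore disjoint. By Lemma 4.2 they lie in $Z_I+W_S\subset Z+U\subset\Pi$. This proves (13).

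*Conclusion.* By (12) and (13), with probability at least $1-1/e$ one of the $E^{4K}$ repetitions has $y(z)\in G$. The chosen solution of (5) is a vertex, so it has at most $N+K$ positive weights and at most $K$ fractional blocks. By Proposition 4.1, some selection agrees with $\hat a$ outside $S$ and has its sum within $34d\delta$ of $C'$.

Step 2(c) keeps a selection with the same sum of rounded changes. The sums of the two selections differ by at most $2\delta$. Hence the sum of the output is within $35d\delta+34d\delta+2\delta\le\varepsilon$ of $C$. □

## 5 Solving the IMSG Subproblem

**Theorem 5.1** *Let (P) be separable, with nonempty compact blocks and continuous data. Let $(u,c)\in\mathbb R^m\times\mathbb R_+$ and $r>0$, and let $D$ bound the diameters of the sets $F_i(X_i)$ in (1). A randomized algorithm returns a point of $X$ which lies in $X_r(u,c)$ with probability at least $1/2$. It makes*

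$$(2m+mD/r)^{O(m^2)}\log^4(2N)$$

*calls to each block, and its master work is $(2m+mD/r)^{O(m^2)}N^{O(1)}$.*

Proof. Put $V_i:=F_i(X_i)/D$, $\varepsilon:=\min\{1,r/(4mD)\}$ and

$$C_\theta:=\{(\alpha,v):\alpha+\|v\|\le\theta/D\}.$$

The function $\alpha+\|v\|$ is $2m$-Lipschitz for the maximum norm. If $\theta\ge H(u,c)$, Theorem 4.2 with target $C_\theta$ therefore gives, with probability at least $1/2$, a point $x$ with $L(x,(u,c))\le\theta+r/2$.

Obtain any $x^0\in X$. Start a bisection with $\theta_+:=L(x^0,(u,c))$ and $\theta_-:=\theta_+-2mND\le H(u,c)$. At a midpoint $\theta$, set $\theta_+:=\theta$ if a point with $L\le\theta+r/2$ is found, and set $\theta_-:=\theta$ otherwise. After $l=O(\log(2+mND/r))$ steps, $\theta_+-\theta_-\le r/2$.

Repeat each run $\lceil\log_2(2l)\rceil$ times. With probability at least $1/2$, the inequality $\theta_-\le H(u,c)$ is then preserved throughout. In that case the best point found has $L\le\theta_++r/2\le H(u,c)+r$. The bounds follow from Proposition 3.1. □

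**Remark 5.1** Taking the best of $j+1$ runs for the $j$th subproblem makes all subproblems of an IMSG run succeed with probability at least $1/2$. So, for positive errors $r_k$, the convergence theorems of [4] apply on this event under their own assumptions.

The algorithm can also be applied to (P) itself, whether or not a dual solution exists.

**Corollary 5.1** *Suppose that (P) is feasible, with optimal value $\underline{f_0}$. Let $D_0,D_1>0$ bound the diameters of the sets $f_{0i}(X_i)$ and $f_i(X_i)$, respectively, and let $0<\varepsilon\le1$. Use block calls for $F_i=(f_{0i}/D_0,f_i/D_1)$. With probability at least $1/2$, one finds $x\in X$ such that*

$$f_0(x)\le\underline{f_0}+\varepsilon D_0,\qquad|f(x)|\le\varepsilon D_1,$$

*using $(2m/\varepsilon)^{O(m^2)}\log^4(2N)$ calls per block and master work $(2m/\varepsilon)^{O(m^2)}N^{O(1)}$.*

Proof. Use the targets $\{(\alpha,0):\alpha\le\theta\}$ with accuracy $\varepsilon/2$. Bisect as above to precision $\varepsilon/2$, starting from the interval with endpoints $f_0(x^0)/D_0\pm N$ and testing its upper endpoint first. □

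The errors in Corollary 5.1 are a fraction $\varepsilon$ of the variation of one block, whatever the value of $N$.

## 6 Two Hard Examples

### 6.1 Penalties centred at a point

A *point call* to block $i$ returns an exact minimizer over $X_i$ of

$$f_{0i}(x_i)-\langle\mu,f_i(x_i)\rangle+\vartheta\big(\|f_i(x_i)-v\|^2\big). \tag{14}$$

The algorithm may choose any $\mu,v\in\mathbb R^m$ and any continuous, concave, nondecreasing $\vartheta:\mathbb R_+\to\mathbb R$. This covers the ordinary, sharp and quadratic Lagrangians. In particular, it covers the minimization of $L$ over one block with the other blocks fixed.

**Theorem 6.1** *Let $m\ge3$ and $N=32n^2$, where $n$ is a positive integer. There is a family of problems (P), with $D=2$ at $(u,c)=(0,1)$, which has the following property. Suppose a randomized algorithm accesses the blocks only through at most $R$ point calls. Suppose also that, for every problem in the family and every rule for breaking ties in (14), it returns a point of $X_{1/4}(0,1)$ with probability at least $1/2$. Then*

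$$R\ge N\Big(\frac{n^{m-2}}{32}-1\Big).$$

Proof. Let $X^0:=\{-1,0,1\}\times[-1,1]^{m-1}$, and let $\Theta:=\{-\tfrac12+j/n:0\le j<n\}^{m-1}$. For $\theta_1,\dots,\theta_N\in\Theta$ put

$$X_i:=X^0\cup\{(1/N,\theta_i)\},\qquad f_{0i}:=0,\qquad f_i(x_i):=x_i-\big(\tfrac1{2N},0\big).$$

Call $(1/N,\theta_i)$ the *hidden point* of block $i$. Choose the hidden points in half of the blocks, and the corresponding points $(0,-\theta_i)$ in the other half. This gives $f=0$, so $H(0,1)=0$. If $j$ hidden points are used, the first component of $f$ lies in $\mathbb Z+j/N-1/2$. Hence every point of $X_{1/4}(0,1)$ uses at least $N/4$ hidden points.

We break ties as follows. A call returns a fixed minimizer over $X^0$, unless the hidden point is strictly better. We claim that, for a given call, the hidden point is strictly better for at most $n$ values of $\theta\in\Theta$.

Absorb the constant shift of $f_i$ into $v$, and let $\psi$ be the function (14). Suppose that $a=(1/N,\theta)$ is strictly better than every point of $X^0$. If $a\ne v$, let $\kappa\ge0$ be a supergradient of $\vartheta$ at $\|a-v\|^2$. Then, for all $x\in X^0$,

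$$0<\psi(x)-\psi(a)\le-\langle\mu,x-a\rangle+\kappa\big(\|x-v\|^2-\|a-v\|^2\big).$$

Since $a\in\operatorname{conv}X^0$, we must have $\kappa>0$. The right-hand side then equals $\kappa(\|x-q\|^2-\|a-q\|^2)$, where $q:=v+\mu/(2\kappa)$. If $a=v$, put $q:=v$. In both cases $q=(q_1,q')$ lies in $v+\mathbb R\mu$, and it is strictly closer to $a$ than to $X^0$.

Comparison with $(1,\theta)$ gives $q_1\le1$. Put $s:=\min\{\frac12,\|q'-\theta\|\}$. Compare with the point of $X^0$ obtained from $(0,\theta)$ by moving $\theta$ a distance $s$ towards $q'$. This gives

$$s^2\le2s\|q'-\theta\|-s^2<2q_1/N\le2/N .$$

Therefore $\|q'-\theta\|<1/(4n)$.

Write $\mu=(\mu_1,\mu')$, and fix a coordinate at which $\mu'$ has the largest absolute value. Suppose that two values of $\theta$ as above agree in this coordinate. Their points $q'$ then differ by less than $1/(2n)$ in this coordinate, and hence in every coordinate. So the two values differ by less than $1/n$, and they coincide. This proves the claim.

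Now draw the $\theta_i$ independently and uniformly. Regard the output as $N$ further calls, each of which tests one value. Put $n_0:=n^{m-2}$. Suppose a block has received fewer than $n_0/2$ calls, all unsuccessful. Given the history, its $\theta_i$ is uniform on at least half of $\Theta$, so the next call finds it with probability at most $2/n_0$. Moreover, at most $2(R+N)/n_0$ blocks receive $n_0/2$ calls or more.

The expected number of hidden points found is thus at most $4(R+N)/n_0$. It must be at least $N/8$, which gives the bound. □

For fixed $m\ge3$, this family needs $\Omega(N^{m/2})$ point calls. By Theorem 5.1, it needs only $O(N\log^4(2N))$ calls of the form (2).

### 6.2 The dependence on the error

**Theorem 6.2** *Let $n\ge2$ be an integer. Consider problems with $N=2$ and $D=1$ at $(u,c)=(0,1)$, and let $r=1/(2n)$. Allow any kind of call which examines one block and returns one of its points together with the function values there. A randomized algorithm which finds a point of $X_r(0,1)$ with probability at least $1/2$ on all such problems needs $\Omega(n^m/(m\log n))$ calls in the worst case.*

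Proof. Let $X_1$ and $X_2$ be nonempty subsets of $\{0,1/n,\dots,(n-1)/n\}^m$, with $f_0=0$ and $f(x)=x_1-x_2$. If the sets intersect, every $r$-minimizer has $x_1=x_2$.

Two parties who hold $X_1$ and $X_2$ and share random bits can simulate the algorithm by sending $O(m\log n)$ bits per call. They can check a proposed common point with two more bits. Two runs thus decide whether the sets are disjoint, with error probability at most $1/4$. For subsets of a set of size $n^m$, this requires $\Omega(n^m)$ bits of communication [13]. □

So the error $r$ must be positive for a bound such as that of Theorem 5.1 to hold, and the exponent of $D/r$ must be at least $m$. We do not know whether our exponent $O(m^2)$ can be reduced to $O(m)$ for arbitrary blocks.
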